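# Minimax and Instance-Optimal Online Task Scheduling with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler in a cloud or crowdsourcing platform is commonly judged by its cumulative reward-to-cost ratio. It must learn the rewards, the costs and the task arrival distribution while it operates. For this problem, Xu et al. (AAMAS 2024) proved a regret bound of $O(T^{3/4})$ over $T$ tasks. Results on related models give $\tilde O(\sqrt T)$ and gap-dependent $O(\log T)$ bounds, but neither the minimax rate nor the optimal logarithmic constant. We determine both.

Let $M$ be the number of type–decision pairs, $\sigma$ the normalized noise level, $\kappa$ the ratio of the largest to the smallest mean cost, and $\theta_{\max}$ the largest possible reward-to-cost ratio. Up to absolute constants, the minimax regret is
$$\theta_{\max}\min\{T,\ \sigma\sqrt{MT}+\sqrt{\kappa T}+\kappa M\}.$$
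A new algorithm, double-optimistic learning with a marked-up price (DOL-MP), attains this rate at all horizons simultaneously. When $T$ is known, a short screening phase preserves the rate and also attains the optimal constant in front of $\log T$ on every nondegenerate instance.

## 1 Introduction

Cloud platforms and crowdsourcing markets serve a stream of heterogeneous tasks. For each task they make a processing decision, such as a training time or a worker, which produces a reward and incurs a cost. Their efficiency is the total reward divided by the total cost. The best decision for one task type then depends on how often the other types arrive, so the types cannot be learned separately.

Xu et al. [1] studied this problem with bandit feedback and an unknown arrival distribution. They proved that their DOL-RM algorithm has regret $O(T^{3/4})$. We ask for the best possible regret, in the worst case and on individual instances.

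Two challenges stand in the way. The first is that a ratio weights mistakes by their cost. Table 1 shows a system with one task type, whose best decision has reward $1$ and cost $1$. Both wrong decisions in the table have ratio $0$, yet their effects are very different. In a direct analysis, this weighting multiplies estimation errors by the cost spread $\kappa$. It also prevents us from adding up guarantees for consecutive blocks of tasks, because a short and expensive early block can dominate the final ratio.

**Table 1: Effect of a wrong decision on 1% of the tasks.**

| Wrong decision (reward, cost) | Resulting ratio |
|---|---|
| $(0,1)$ | $0.99$ |
| $(0,100)$ | $0.99/1.99\approx0.50$ |

The second challenge is that decisions are compared at an unknown price, namely the optimal ratio itself. To test a decision with the fewest possible samples, we need this price, which depends on all task types.

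We meet the first challenge by charging slightly more per unit of cost than the ratio we expect to earn. This markup offsets the estimation error without a factor of $\kappa$. We meet the second with a pilot estimate of the price, which guides the sampling while a separate test certifies each elimination. Our contributions are as follows.

- **Algorithm Design.** DOL-MP combines optimistic estimates with a marked-up price. It does not use the horizon and takes $O(M\log M)$ operations per task.
- **Minimax Analysis.** We prove upper and lower bounds that match up to an absolute constant, jointly in $T$, $M$, $\sigma$, $\kappa$ and $\theta_{\max}$ (Theorems 1 and 2).
- **Instance-Dependent Analysis.** For any closed family of sub-Gaussian outcome distributions, we identify the optimal coefficient of $\log T$ on nondegenerate instances. A single algorithm attains this coefficient together with the minimax rate (Theorems 3 and 4).

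### 1.1 Related Work

**Online Task Scheduling.** Our model, regret measure and use of optimism for both rewards and costs come from [1]. An extension to multi-stage tasks [2] also has regret exponent $3/4$. When rewards and costs are visible before each decision, Neely [3] obtains the optimal order $\sqrt T$. Our inequality (10) adds a markup term to the comparison in his Lemma 3, and one of our hard instances is a variant of his two-type example with a rare type. Boursier et al. [4] use an empirical price to accept or reject tasks whose durations are observed in advance.

**Cost-Aware Bandits.** The closest earlier instance-dependent result is by György et al. [5]. For essentially this model with bounded outcomes, they prove gap-dependent logarithmic regret, without identifying the optimal coefficient.

The model is also a semi-Markov decision process. In our notation, the general bound of Fruit and Lazaric [6] is
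$$\tilde O\big(\theta_{\max}(D\sqrt S+\kappa+\sigma)\sqrt{MT}\big).$$
Here $S\ge2$ is the number of types, and the normalized diameter $D$ is at least the reciprocal of the smallest arrival probability. Theorem 1 removes the logarithms, the term $D\sqrt{SMT}$ and the product $\kappa\sqrt{MT}$.

Without task types, Cayci et al. [7] obtain budgeted regret that is optimal up to a constant factor for Gaussian outcomes. Luedtke et al. [8] obtain exact constants in a budgeted model with known costs.

**Optimal Bandit Algorithms.** We borrow several tools from bandits with additive rewards. Our confidence radius and its peeling analysis follow MOSS [9] and its anytime version [10]. Offsetting an estimation error by completing a square is familiar from [11]. The form of the logarithmic constant and its lower-bound argument come from [12, 13]; see [14] for Markov decision processes. Our screening phase follows the pilot–test–recovery pattern of [15]. For ordinary bandits, minimax and asymptotic optimality are achieved together in [16].

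The orders $\tilde O(\sqrt T)$ and $O(\log T)$ are therefore not new in themselves. To our knowledge, the minimax rate and the exact logarithmic constant for this scheduling problem are.

## 2 System Model

A controller serves tasks one after another. Their types $S_1,S_2,\dots$ are i.i.d. on $\{1,\dots,S\}$, with unknown probabilities $p_s>0$. After seeing $S_t$, the controller picks $a_t$ from a known finite set $\mathcal A(S_t)$. It then observes only the resulting reward $R_t$ and cost $C_t$. Let $K_s=|\mathcal A(s)|$ and $M=\sum_sK_s$.

Each pair $(s,a)$ has an unknown outcome law $\nu_{s,a}$ on $\mathbb R^2$, with mean $(r_{s,a},c_{s,a})$. The reward and cost of a task may be dependent. The $k$th use of a pair reveals the $k$th entry of an i.i.d. list drawn from its law. These lists are independent of one another and of the arrivals. We write $N_{s,a}(t)$ for the number of uses of $(s,a)$ in the first $t$ tasks.

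**Reward-to-Cost Ratio Maximization.** The objective is to maximize
$$\frac{\sum_{t=1}^T\mathbb E[R_t]}{\sum_{t=1}^T\mathbb E[C_t]}.\tag{1}$$
A *policy* $\pi$ assigns to each type a distribution $\pi(\cdot|s)$ on $\mathcal A(s)$. For an array $f=(f_{s,a})$, put
$$f(\pi)=\sum_sp_s\sum_a\pi(a|s)f_{s,a}.$$
Let $\theta^*=\max_\pi r(\pi)/c(\pi)$, attained by $\pi^*$. Every algorithm induces policies $\bar\pi_t(a|s)=\mathbb P(a_t=a\mid S_t=s)$, and (1) is the ratio of their average. Hence $\theta^*$ is the optimal value of (1).

Define
$$v_s=\max_a(r_{s,a}-\theta^*c_{s,a}),\qquad \Delta_{s,a}=v_s-(r_{s,a}-\theta^*c_{s,a}).$$
As in Dinkelbach's method [17], $\max_\pi[r(\pi)-\theta^*c(\pi)]=0$. Therefore
$$\sum_sp_sv_s=0,\qquad\Delta(\pi)=\theta^*c(\pi)-r(\pi).\tag{2}$$
We call a pair *optimal* if $\Delta_{s,a}=0$, and *suboptimal* otherwise. A policy is optimal exactly when it uses only optimal pairs.

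## 3 Algorithm Design

DOL-MP has a learning module and a decision module. An optional screening phase can precede them. The algorithm knows the ranges $[0,r_{\max}]$ and $[c_{\min},c_{\max}]$ of the means, and the noise levels $\sigma_r,\sigma_c$ of Assumptions 1 and 2 below. Put
$$\theta_{\max}=\frac{r_{\max}}{c_{\min}},\qquad\kappa=\frac{c_{\max}}{c_{\min}},\qquad\sigma=\frac{\sigma_r}{r_{\max}}+\frac{\sigma_c}{c_{\min}}.$$
In this section and in all proofs, we choose units with $r_{\max}=c_{\min}=1$. This divides every ratio by $\theta_{\max}$, and gives $0\le\theta^*\le1$ and $0\le\Delta_{s,a}\le\kappa$. We write $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. The projection of $x$ onto $[l,u]$ is $[x]_l^u$.

**Double-Optimistic Learning.** Before task $t\ge2$, consider a pair with $k=N_{s,a}(t-1)\ge1$ samples and empirical means $\bar R_{s,a,k},\bar C_{s,a,k}$. Set
$$\beta_t(k)=4\sqrt{\frac1k\log^+\frac{t-1}{Mk}},$$
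$$\hat r_{s,a}=\big[\bar R_{s,a,k}+\sigma_r\beta_t(k)\big]_0^1,\qquad \check c_{s,a}=\big[\bar C_{s,a,k}-\sigma_c\beta_t(k)\big]_1^\kappa.\tag{3}$$
An unused pair has $\hat r_{s,a}=\check c_{s,a}=1$. Let $\hat p$ be the empirical distribution of $S_1,\dots,S_{t-1}$, and write
$$\langle f\rangle_\pi=\sum_s\hat p_s\sum_a\pi(a|s)f_{s,a}.$$
We suppress the dependence of these estimates on $t$.

**Marked-Up Price Based Decision.** Define
$$\Lambda=\sqrt\kappa+6\sigma\sqrt M,\qquad\epsilon_t=\frac{\Lambda}{\sqrt{t-1}},\qquad\lambda_t=\min\{1,\epsilon_t\}.$$
With a fixed tie-breaking rule, choose
$$\pi_t\in\arg\max_\pi\left\{\frac{\langle\hat r\rangle_\pi}{\langle\check c\rangle_\pi}-\lambda_t\log\langle\check c\rangle_\pi\right\}.\tag{4}$$
To interpret this rule, put
$$u_t=\langle\hat r\rangle_{\pi_t},\qquad w_t=\langle\check c\rangle_{\pi_t},\qquad\theta_t=u_t/w_t+\lambda_t.$$
The derivative of the objective at $\pi_t$ towards any policy $\pi$ is
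$$\big[(\langle\hat r\rangle_\pi-u_t)-\theta_t(\langle\check c\rangle_\pi-w_t)\big]/w_t.$$
It is nonpositive, so
$$\langle\hat r\rangle_\pi-\theta_t\langle\check c\rangle_\pi\le u_t-\theta_tw_t=-\lambda_tw_t\qquad\text{for all }\pi.\tag{5}$$
Thus $\pi_t$ is greedy at a price $\theta_t$ that exceeds its own optimistic ratio by the markup $\lambda_t$.

> **Algorithm 1: DOL-MP**
>
> Serve the first task with any decision. For $t=2,3,\dots$:
> - **Learning:** compute $\hat p$ and the estimates (3).
> - **Decision:** compute $\pi_t$ by (4), observe $S_t$, and draw $a_t\sim\pi_t(\cdot|S_t)$.
> - **Feedback:** observe $(R_t,C_t)$ and update the counts and means.

The attainable points $(w,u)=(\langle\check c\rangle_\pi,\langle\hat r\rangle_\pi)$ form a Minkowski sum of $S$ polygons. Its upper boundary has at most $M$ edges and is found by sorting. On an edge $u=\alpha+\theta w$, only the endpoints and the possible stationary point $w=-\alpha/\lambda_t$ need to be checked. Hence (4) can be solved in $O(M\log M)$ operations.

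**Optional Screening.** This phase uses the horizon $T$ and a known family $\mathcal P$ that contains all $\nu_{s,a}$. The family must be closed under weak convergence, and its members must satisfy Assumptions 1 and 2. The family of all laws satisfying those assumptions is an admissible choice. We write $(r_\nu,c_\nu)$ for the mean of $\nu$.

Let $L=\lceil\log T\rceil$. Fix a sequence $f_1,f_2,\dots$ that is dense, in the uniform norm, among the continuous compactly supported functions on $\mathbb R^2$. For a pair with outcomes $X_1,\dots,X_k$, the confidence set $\mathcal C_{s,a}$ consists of the means of all $\nu\in\mathcal P$ such that
$$|r_\nu-\bar R_{s,a,k}|\le2\sigma_r\sqrt{L/k},\qquad|c_\nu-\bar C_{s,a,k}|\le2\sigma_c\sqrt{L/k},\tag{6}$$
$$\sum_{i=1}^kf_j(X_i)-k\log\int e^{f_j}d\nu\le L+\log L\qquad\text{for all }j\le L.\tag{7}$$
No condition is imposed when $k=0$.

Initially all pairs survive. After $t$ tasks, a *plausible model* consists of a point of $\mathcal C_{s,a}$ for each surviving pair, and a probability vector within $\sqrt{L/t}$ of the empirical frequencies in each coordinate. An *elimination* keeps the pairs that have zero gap in at least one plausible model. It changes nothing if there is no plausible model.

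> **Algorithm 2: Screened DOL-MP**
>
> If $T\le2$ or $T<\kappa L^4$, run Algorithm 1. Otherwise:
>
> 1. **Pilot** ($\lceil\sqrt L\rceil$ tasks). Use a least-sampled decision of the arriving type. Then let $\tilde\theta,\tilde v_s$ be the values of $\theta^*,v_s$ for the empirical frequencies and the projected empirical means, using $(1,1)$ for unused pairs.
> 2. **Test** ($L^2$ tasks). A pair is *open* if its current set $\mathcal C_{s,a}$ contains a point with $r-\tilde\theta c\ge\tilde v_s-L^{-1/8}$. Use a least-sampled open decision, or any decision if none is open. At the end, eliminate.
> 3. **Recovery** ($L^2$ tasks). Use a least-sampled surviving decision. At the end, eliminate.
> 4. Run Algorithm 1 from scratch on the surviving pairs.

Screening serves only to obtain the exact asymptotic constant. We make no efficiency claim for it with a general family $\mathcal P$.

## 4 Theoretical Results

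We begin with the assumptions. A centered variable $X$ is $\varsigma$-sub-Gaussian if $\mathbb Ee^{zX}\le e^{\varsigma^2z^2/2}$ for all real $z$.

**Assumption 1.** For every pair, $r_{s,a}\in[0,r_{\max}]$ and the centered reward is $\sigma_r$-sub-Gaussian.

**Assumption 2.** For every pair, $c_{s,a}\in[c_{\min},c_{\max}]$ with $c_{\min}>0$, and the centered cost is $\sigma_c$-sub-Gaussian.

These are the assumptions of [1] with the noise levels made explicit and $r_{\min}=0$, except that we need only the mean cost to be positive.

**Regret & Convergence Gap.** Following [1], let $Gap(T)$ be the distance between $\theta^*$ and (1), and let $\mathcal R(T)=T\cdot Gap(T)$. Put $d_t=\Delta(\bar\pi_t)$, $m_t=c(\bar\pi_t)$ and $\Gamma=\sum_{t\le T}m_t$. By (2),
$$\mathcal R(T)=\frac T\Gamma\sum_{t=1}^Td_t=\frac T\Gamma\sum_{s,a}\Delta_{s,a}\,\mathbb E[N_{s,a}(T)].\tag{8}$$
Define
$$\Psi(T)=\sigma\sqrt{MT}+\sqrt{\kappa T}+\kappa M.$$

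**Theorem 1.** *There is an absolute constant $C_0$ such that, under Assumptions 1 and 2, DOL-MP satisfies*
$$\mathcal R(T)\le C_0\,\theta_{\max}\min\{T,\Psi(T)\}\qquad\text{for every }T\ge1.$$

**Theorem 2.** *Let $S\ge2$, $\kappa\ge2$ and $K_s\ge2$ for all $s$. For all $\sigma_r,\sigma_c\ge0$, every $T$ and every algorithm, some instance satisfying Assumptions 1 and 2 has*
$$\mathcal R(T)\ge\frac{\theta_{\max}}{4000}\min\{T,\Psi(T)\}.$$
*If $\sigma_c<2c_{\min}$, the instance can be chosen with positive realized costs.*

The three terms of $\Psi$ account for noisy feedback, the unknown arrival distribution, and first trials of expensive decisions. They add rather than multiply, and none depends on the smallest arrival probability.

For the instance-dependent results, define for each suboptimal pair
$$I_{s,a}=\inf\{\mathrm{KL}(\nu_{s,a}\|\nu):\nu\in\mathcal P,\ r_\nu-\theta^*c_\nu\ge v_s\}.$$
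Define $I^+_{s,a}$ in the same way with a strict inequality. We use $\inf\emptyset=\infty$ and $1/\infty=0$. Let $c^*_-$ and $c^*_+$ be the smallest and largest mean costs of optimal policies.

**Theorem 3.** *Screened DOL-MP, run with horizon $T$, satisfies the bound of Theorem 1 at that horizon with a larger absolute constant. On every instance with outcome laws in $\mathcal P$, it also satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log T}\le\frac1{c^*_-}\sum_{\Delta_{s,a}>0}\frac{\Delta_{s,a}}{I_{s,a}}<\infty.$$

**Theorem 4.** *Suppose an algorithm, which may know $T$, has $\mathcal R(T)=o(T^\alpha)$ for every $\alpha>0$ and every instance with outcome laws in $\mathcal P$. Then on every such instance,*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\frac1{c^*_+}\sum_{\Delta_{s,a}>0}\frac{\Delta_{s,a}}{I^+_{s,a}}.$$

We call an instance *nondegenerate* if $c^*_-=c^*_+$ and $I_{s,a}=I^+_{s,a}$ for all suboptimal pairs. On these instances, Theorems 3 and 4 match exactly.

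The first condition holds whenever the optimal policy is unique. The second holds for the following two families whenever $v_s<r_{\max}-\theta^*c_{\min}$ for all $s$.

- *All laws supported on $[0,r_{\max}]\times[c_{\min},c_{\max}]$.* Mixing in a mass $\eta$ at $(r_{\max},c_{\min})$ makes the constraint strict. It adds at most $-\log(1-\eta)$ to the divergence.
- *Gaussian laws with a fixed nonsingular covariance and means in that rectangle.* Moving the mean slightly towards the same corner makes the constraint strict. The divergence changes continuously.

We now prove Theorem 1, by separating the learning error from the decision error. Theorems 2–4 are proved in Appendices B–D.

### 4.1 Proof of Theorem 1

Let $\ell_t=\theta^*w_t-u_t$ be the shortfall of $\pi_t$ in the optimistic model. The first lemma relates that model to the true one, and the second bounds the shortfall.

**Lemma 1.** *There are numbers $b_t\ge0$ such that, for $t\ge2$,*
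$$d_t\le2\mathbb E[\ell_t]+2b_t,\qquad\mathbb E[w_t]\le2m_t+b_t,$$
*and $B:=\sum_{t=2}^Tb_t\le32\sigma\sqrt{MT}+30\kappa M$.*

**Lemma 2.** *For $t\ge2$:*

*(a) $\mathbb E[\ell_t]\le\lambda_t\mathbb E[w_t]+\epsilon_t/4$.*

*(b) $\mathbb E[\ell_t]\le4\epsilon_tc(\pi)$ for every fixed policy $\pi$ with $\Delta(\pi)\le\epsilon_tc(\pi)$.*

Part (a) alone is not enough, since it pairs the large early values of $\lambda_t$ with possibly large early costs. We use part (a) on the late tasks to show that a cheap, nearly optimal policy exists. We then use that policy in part (b) for all tasks.

The bound $\mathcal R(T)\le T$ is immediate and covers $T=1$. Let $T\ge2$ and $\epsilon=\Lambda/\sqrt T$. Then $\epsilon\le\epsilon_t$ for $2\le t\le T$, and $\sum_{t=2}^T\epsilon_t\le2T\epsilon$. Also $\epsilon_t\le2\epsilon$ for $t>T/2$. Define
$$c^\circ=\min\{c(\pi):\Delta(\pi)\le\epsilon c(\pi)\}.$$
Every policy $\pi$ satisfies
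$$\epsilon c^\circ\le\max\{\epsilon c(\pi),\Delta(\pi)\}.\tag{9}$$
This is clear if $\Delta(\pi)\le\epsilon c(\pi)$. Otherwise, by continuity, some mixture $\pi'$ of $\pi$ and $\pi^*$ has $\epsilon c(\pi')=\Delta(\pi')\le\Delta(\pi)$, and $c^\circ\le c(\pi')$.

*Late tasks.* Let $T/2<t\le T$. Lemmas 1 and 2(a), with $m_t\ge1$ and $\lambda_t\le\min\{1,2\epsilon\}$, give
$$d_t\le2\lambda_t(2m_t+b_t)+\epsilon_t/2+2b_t\le9\epsilon m_t+4b_t.$$
Applying (9) to $\bar\pi_t$ yields $\epsilon c^\circ\le9\epsilon m_t+4b_t$. There are at least $T/2$ such tasks, so
$$T\epsilon c^\circ\le18\epsilon\Gamma+8B.$$

*All tasks.* Apply Lemma 2(b) to a policy attaining $c^\circ$. With Lemma 1 and $d_1\le\kappa$, we get
$$\sum_{t=1}^Td_t\le\kappa+16T\epsilon c^\circ+2B\le288\epsilon\Gamma+130B+\kappa.$$
Since $\Gamma\ge T$, equation (8) gives
$$\mathcal R(T)\le288\Lambda\sqrt T+130B+\kappa\le6000\,\Psi(T).$$
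This proves Theorem 1. We have not optimized the constant. ∎

### 4.2 Double-Optimistic Learning Analysis

We use the following concentration estimates, which are proved in Appendix A.

**Lemma 3.** *Let $\bar\xi_k$ be the average of the first $k$ terms of an i.i.d. centered $1$-sub-Gaussian sequence. Let $H>0$ and $\beta(k)=4\sqrt{k^{-1}\log^+(H/k)}$. Then:*

*(a) $\mathbb E\big[\sup_{k\ge1}((\bar\xi_k-\beta(k))^+)^2\big]\le32/H$.*

*(b) $\sum_{k\ge1}\big(\beta(k)+\mathbb E(|\bar\xi_k|-H^{-1/2})^+\big)\le15\sqrt H$.*

*(c) If $n\hat q_n\sim\mathrm{Bin}(n,q)$, then $\sum_{n\ge1}\mathbb E[(q-2\hat q_n)^++(\hat q_n-2q)^+]\le14$.*

**Proving Lemma 1.** At task $t$, define
$$W_{s,a}=|\hat r_{s,a}-r_{s,a}|+|\check c_{s,a}-c_{s,a}|\le\kappa,\qquad e_t=\sum_s\big[(p_s-2\hat p_s)^++(\hat p_s-2p_s)^+\big].$$
Let $b_t=\mathbb E[\langle W\rangle_{\pi_t}+\kappa e_t]$. Every policy $\pi$ and every array with $0\le f\le\kappa$ satisfy the two comparisons
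$$f(\pi)\le2\langle f\rangle_\pi+\kappa e_t,\qquad\langle f\rangle_\pi\le2f(\pi)+\kappa e_t.$$
Since $S_t$ is independent of the past, $d_t=\mathbb E\Delta(\pi_t)$ and $m_t=\mathbb Ec(\pi_t)$. Since $\theta^*\le1$,
$$\langle\Delta\rangle_{\pi_t}\le\sum_s\hat p_sv_s+\ell_t+\langle W\rangle_{\pi_t}.$$
The first term on the right has mean zero by (2). The first comparison with $f=\Delta$ therefore gives $d_t\le2\mathbb E\ell_t+2b_t$. Next, $w_t\le\langle c\rangle_{\pi_t}+\langle W\rangle_{\pi_t}$. The second comparison with $f=c$ gives $\mathbb Ew_t\le2m_t+b_t$.

The second comparison with $f=W$, together with Lemma 3(c), yields
$$B\le2\,\mathbb E\sum_{t=2}^TW_{S_t,a_t}+28\kappa S.$$
First uses of pairs contribute at most $\kappa M$ to the sum. Take $H=T/M$, so that $\beta_t\le\beta$. A use of $(s,a)$ with $k\ge1$ earlier samples contributes at most
$$\sigma H^{-1/2}+\sigma\beta(k)+\big(|\bar R_{s,a,k}-r_{s,a}|-\sigma_rH^{-1/2}\big)^++\big(|\bar C_{s,a,k}-c_{s,a}|-\sigma_cH^{-1/2}\big)^+.$$
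Each triple $(s,a,k)$ occurs at most once. By Lemma 3(b),
$$\mathbb E\sum_{t=2}^TW_{S_t,a_t}\le\kappa M+\sigma TH^{-1/2}+15\sigma M\sqrt H=\kappa M+16\sigma\sqrt{MT}.$$
As $S\le M$, the bound on $B$ follows. ∎

We also need to know that the optimistic model does not undervalue a fixed policy by much.

**Lemma 4.** *Fix $t\ge2$ and a policy $\pi$. Put $\rho=r(\pi)/c(\pi)$, $w=\langle\check c\rangle_\pi$ and $y=(\rho w-\langle\hat r\rangle_\pi)^+$. Then*
$$\mathbb E[y^2]\le\epsilon_t^2,\qquad\mathbb E[w]\le c(\pi)+\epsilon_t,\qquad\mathbb E\Big[\frac{y^2}{\lambda_tw}\Big]\le\epsilon_t.$$

*Proof.* Let $n=t-1$ and
$$Z_{s,a}=\sup_{k\ge1}\big(r_{s,a}-\bar R_{s,a,k}-\sigma_r\beta_t(k)\big)^++\sup_{k\ge1}\big(\bar C_{s,a,k}-c_{s,a}-\sigma_c\beta_t(k)\big)^+.$$
The projection intervals in (3) contain the true means. Hence $(r_{s,a}-\hat r_{s,a})^++(\check c_{s,a}-c_{s,a})^+\le Z_{s,a}$, and this also holds for unused pairs.

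Lemma 3(a) with $H=n/M$ and Minkowski's inequality give $\mathbb EZ_{s,a}^2\le32\sigma^2M/n$. The array $Z$ depends only on the outcome lists, so it is independent of $\hat p$. Jensen's inequality then gives $\mathbb E\langle Z\rangle_\pi^2\le32\sigma^2M/n$.

Since $0\le\rho\le1$,
$$y\le|\langle\rho c-r\rangle_\pi|+\langle Z\rangle_\pi,\qquad w\le\langle c\rangle_\pi+\langle Z\rangle_\pi.$$
The quantity $\langle\rho c-r\rangle_\pi$ is the average of $n$ i.i.d. centered variables $X\in[-1,\kappa]$. From $\mathbb E[(X+1)(\kappa-X)]\ge0$ we get $\mathbb EX^2\le\kappa$. Thus
$$\sqrt{\mathbb Ey^2}\le\sqrt{\kappa/n}+\sigma\sqrt{32M/n}\le\epsilon_t.$$
The second claim follows from $\mathbb E\langle c\rangle_\pi=c(\pi)$ and $\mathbb E\langle Z\rangle_\pi\le\epsilon_t$.

For the third claim, if $\lambda_t=\epsilon_t$, use $w\ge1$ and the first claim. If $\lambda_t=1$, use $y\le w$ and $\mathbb Ey\le\epsilon_t$. ∎

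### 4.3 Marked-Up Price Analysis

**Proving Lemma 2.** Fix $\pi$ and use the notation of Lemma 4. By (5), $(\rho-\theta_t)w\le y-\lambda_tw_t$. Since $\ell_t=(\theta^*-\theta_t+\lambda_t)w_t$, we obtain
$$\ell_t\le(\theta^*-\rho+\lambda_t)w_t+\frac{w_t}{w}(y-\lambda_tw_t).\tag{10}$$
The markup makes the right side a concave quadratic in $w_t$. We can therefore maximize over $w_t$ instead of bounding it by $\kappa$.

For part (a), take $\pi=\pi^*$. Then $\rho=\theta^*$, and (10) gives
$$\ell_t\le\lambda_tw_t+\frac{y^2}{4\lambda_tw}.$$
Take expectations and apply Lemma 4.

For part (b), $\theta^*-\rho=\Delta(\pi)/c(\pi)$ is at most both $\epsilon_t$ and $1$, hence at most $\lambda_t$. So (10) gives
$$\ell_t\le\frac{w_t(2\lambda_tw+y-\lambda_tw_t)}{w}\le\frac{(2\lambda_tw+y)^2}{4\lambda_tw}=\lambda_tw+y+\frac{y^2}{4\lambda_tw}.$$
By Lemma 4 and $c(\pi)\ge1$, we conclude that $\mathbb E\ell_t\le\epsilon_tc(\pi)+\frac94\epsilon_t\le4\epsilon_tc(\pi)$. ∎

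## 5 Numerical Examples

Suppose rewards and costs are independent Gaussians with variances $\sigma_r^2$ and $\sigma_c^2$, and $\mathcal P$ is the corresponding family. Suppose also that the optimal policy is unique, with mean cost $c^*$, and that the known ranges do not bind in the definition of $I_{s,a}$. Minimizing a quadratic over a half-plane gives
$$I_{s,a}=\frac{\Delta_{s,a}^2}{2(\sigma_r^2+\theta^{*2}\sigma_c^2)}.$$
The optimal coefficient of $\log T$ is therefore
$$\frac{2(\sigma_r^2+\theta^{*2}\sigma_c^2)}{c^*}\sum_{\Delta_{s,a}>0}\frac1{\Delta_{s,a}}.$$
Table 2 evaluates this formula on the three synthetic systems of [1], with unit variances and mean ranges $[0,4]\times[1/2,3]$. The entries are calculated, not simulated.

**Table 2: Optimal logarithmic coefficients.**

| System | $\theta^*$ | $c^*$ | Positive gaps | Coefficient |
|---|---|---|---|---|
| Two types, $p=0.8$ | $2.6$ | $1$ | $0.6$ | $25.9$ |
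| Two types, $p=0.6$ | $2.2$ | $1$ | $0.2$ | $58.4$ |
| Seven types | $97/46$ | $1.15$ | $5/46,\ 1,\ 41/92$ | $117.9$ |

## 6 Conclusion

We determined the minimax regret of online task scheduling with bandit feedback up to an absolute constant. A marked-up optimistic price attains it without knowledge of the horizon. With a known horizon, screening also yields the optimal logarithmic coefficient on nondegenerate instances. We have not settled the degenerate instances, or whether both guarantees can be achieved together without the horizon.

## References

[1] Y. Xu, S. Wang, H. Guo, X. Liu, Z. Shao. Learning to schedule online tasks with bandit feedback. AAMAS, 2024. arXiv:2402.16463.

[2] Y. Xu, H. Guo, Z. Shao, X. Liu. No regret reinforcement learning algorithms for online scheduling with multi-stage tasks. IJCAI, 2025.

[3] M. J. Neely. Fast learning for renewal optimization in online task scheduling. JMLR 22(279), 2021.

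[4] E. Boursier, T. Garrec, V. Perchet, M. Scarsini. Making the most of your day: online learning for optimal allocation of time. NeurIPS, 2021.

[5] A. György, L. Kocsis, I. Szabó, C. Szepesvári. Continuous time associative bandit problems. IJCAI, 2007.

[6] R. Fruit, A. Lazaric. Exploration–exploitation in MDPs with options. AISTATS, 2017.

[7] S. Cayci, A. Eryilmaz, R. Srikant. Budget-constrained bandits over general cost and reward distributions. AISTATS, 2020.

[8] A. Luedtke, E. Kaufmann, A. Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. Machine Learning, 2019.

[9] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[10] R. Degenne, V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. ICML, 2016.

[11] D. J. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

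[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[13] A. N. Burnetas, M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. Advances in Applied Mathematics, 1996.

[14] A. N. Burnetas, M. N. Katehakis. Optimal adaptive policies for Markov decision processes. Mathematics of Operations Research, 1997.

[15] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

[16] A. Garivier, H. Hadiji, P. Ménard, G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. JMLR, 2022.

[17] W. Dinkelbach. On nonlinear fractional programming. Management Science, 1967.

[18] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[19] P. Dupuis, R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

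## A Proof of Lemma 3

**(a)** For $j\in\{2,4,8,\dots\}$, let $Y_j=\max_{j/2\le k<j}(\bar\xi_k-\beta(k))^+$. Doob's inequality gives $\mathbb P(\max_{k\le j}k\bar\xi_k\ge z)\le e^{-z^2/(2j)}$ for $z>0$. Since $\beta$ is nonincreasing,
$$\mathbb P(Y_j>x)\le e^{-j(x+\beta(j))^2/8}\le e^{-jx^2/8}\min\{1,j/H\}^2.$$
Integration gives $\mathbb EY_j^2\le(8/j)\min\{1,j/H\}^2$. The terms with $j\le H$ sum to at most $16/H$, and so do the terms with $j>H$.

**(b)** By monotonicity,
$$\sum_k\beta(k)\le4\int_0^H\sqrt{x^{-1}\log(H/x)}\,dx=4\sqrt{2\pi H}\le11\sqrt H.$$
With $h=H^{-1/2}$,
$$\sum_k\mathbb E(|\bar\xi_k|-h)^+\le\int_h^\infty\sum_{k\ge1}2e^{-kx^2/2}\,dx\le\int_h^\infty\frac4{x^2}\,dx=4\sqrt H.$$

**(c)** Chernoff's bound gives $\mathbb E(q-2\hat q_n)^+\le qe^{-nq/8}$, which sums to at most $8$. Next, let $Y\sim\mathrm{Bin}(n-1,q)$. Markov's inequality applied to $2^{1+Y}$ gives
$$\mathbb E(\hat q_n-2q)^+\le\mathbb E[\hat q_n\mathbf 1\{\hat q_n>2q\}]=q\,\mathbb P(1+Y>2nq)\le2q(e/4)^{nq}\le2qe^{-nq/3}.$$
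This sums to at most $6$. ∎

## B Proof of Theorem 2

We give one construction for each term of $\Psi$. The first two use the standard hidden-decision argument [18, Chapter 15].

Take $p_s=K_s/M$, and choose $g_s\in\mathcal A(s)$ uniformly and independently for each type. Give each pair $(s,g_s)$ a law $Q$, and every other pair a law $P$.

**Claim.** *If $t-1\le M/4$ or $(t-1)\mathrm{KL}(P\|Q)\le M/8$, then $a_t\ne g_{S_t}$ with probability at least $1/4$, on average over $g$.*

To prove this, fix $s$ and the other coordinates of $g$. Let $\mathbb P_a$ be the law of the first $t-1$ tasks when $g_s=a$. Let $\mathbb P_0$ be their law when all decisions of type $s$ have law $P$. Put $n_a=\mathbb E_0N_{s,a}(t-1)$. The average of $n_a$ over $a$ is $(t-1)/M$.

The two runs can be coupled until the first use of $(s,a)$, so $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le n_a$. The chain rule and Pinsker's inequality also give $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{n_a\mathrm{KL}(P\|Q)/2}$. Under either hypothesis, the average total variation distance is at most $1/4$. Given $S_t=s$, the average probability of choosing $g_s$ is thus at most $1/K_s+1/4\le3/4$. This proves the claim.

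**Expensive first trials.** Let $P$ and $Q$ be point masses at $(0,\kappa)$ and $(1,1)$. By the claim, for some $g$ the expected number $x$ of wrong decisions is at least $\min\{T,M\}/16$. Here $\theta^*=1$, so
$$\mathcal R(T)=\frac{T\kappa x}{T-x+\kappa x}\ge\frac{\min\{T,\kappa x\}}2\ge\frac{\min\{T,\kappa M\}}{32}.$$
This proves the theorem when $T\le\kappa M$. From now on, assume $T>\kappa M$.

**Noisy feedback.** Suppose $\varsigma=\max\{\sigma_r,\sigma_c\}>0$, and put $h=\frac14\min\{1,\varsigma\sqrt{M/T}\}$. Let $\xi\in\{-\varsigma,\varsigma\}$ have mean $0$ under $P$ and mean $h$ under $Q$. By Hoeffding's lemma, its centered version is $\varsigma$-sub-Gaussian under both laws. Let the outcome be $(1/2+\xi,\,1)$ if $\varsigma=\sigma_r$, and $(1,\,2-\xi)$ otherwise. Then
$$\mathrm{KL}(P\|Q)=-\tfrac12\log(1-h^2/\varsigma^2)\le h^2/\varsigma^2\le M/(16T).$$
By the claim, some $g$ forces at least $T/4$ wrong decisions in expectation. Each has gap at least $h/2$, and all mean costs are at most $2$. By (8),
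$$\mathcal R(T)\ge hT/16\ge\min\{T,\sigma\sqrt{MT}\}/128.$$

**Unknown arrivals.** All outcomes are now deterministic. Type 1 has one short decision with outcome $(2/3,1)$. Its other decisions are long, with outcome $(1,2)$. Every decision of every other type has outcome $(0,\kappa)$. Those types share a total probability $q=z/(\kappa+z)$ equally.

Always choosing short gives ratio $2/(3+3z)$, and always choosing long gives $1/(2+z)$. Let $h=\frac14\sqrt{\kappa/T}\le\frac14$. Consider $z=1\pm h$, with corresponding probabilities $q_\pm$.

- For $z=1+h$, we have $\theta^*=1/(3+h)$. The short decision has gap $1/3-\theta^*\ge h/10$.
- For $z=1-h$, we have $\theta^*=1/(3-3h/2)$. Each long decision has gap $\theta^*-1/3\ge h/10$.

The divergence per arrival is at most
$$\frac{(q_+-q_-)^2}{q_+(1-q_+)}\le\frac{4h^2}\kappa=\frac1{4T}.$$
By Pinsker's inequality, the two laws of the history before any task $t\le T$ are within total variation $1/2$. Given $S_t=1$, the two error probabilities therefore sum to at least $1/2$.

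Type 1 has probability at least $1/2$ in both instances, so the two values of $d_t$ sum to at least $h/40$. Hence one instance has $\sum_td_t\ge hT/80$. Every policy has mean cost at most $2+z\le4$, so on that instance
$$\mathcal R(T)\ge hT/320=\sqrt{\kappa T}/1280.$$

The largest term of $\Psi(T)$ is at least $\Psi(T)/3$, which gives the stated bound. All realized costs in these constructions are positive when $\sigma_c<2$. ∎

## C Proof of Theorem 3

If screening is skipped, Theorem 1 applies. Otherwise $L\ge2$ and $T\ge\kappa L^4$. The length $\tau$ of the screening phase then satisfies
$$\tau\le3L^2\le\min\{3\sqrt{T/\kappa},\,3T/4\}.$$

**Step 1: Optimal pairs survive.** Let $G_0$ be the event that both of the following hold:

- Every true law satisfies (6) and (7) for the first $k$ entries of its list, for all $1\le k\le T$.
- The true vector $p$ meets the plausibility condition at both eliminations.

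Under the true law, the exponential of the left side of (7) is a nonnegative martingale with mean one. By Ville's inequality and a union bound over $j\le L$, condition (7) ever fails for a given pair with probability at most $e^{-L}\le1/T$. Sub-Gaussian tails bound the failure probability of (6) by $4Te^{-2L}\le4/T$. Hoeffding's inequality bounds the failure probability for the arrivals by $4Se^{-2L}$. Thus
$$\mathbb P(G_0^c)\le9M/T.$$

On $G_0$, the true model restricted to the survivors is plausible. Deleting suboptimal pairs changes neither $\theta^*$ nor any $v_s$. Hence all optimal pairs survive both eliminations.

**Step 2: The worst-case bound.** Condition on any screening history in which all optimal pairs survive. The remaining $T-\tau\ge T/4$ tasks form a fresh instance, with the same gaps and at most $M$ pairs. By Theorem 1 and (8), their conditional expected total gap is at most $4C_0\Psi(T)/T$ times their conditional expected total cost. Averaging over histories gives
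$$\sum_td_t\le\kappa\tau+\kappa T\,\mathbb P(G_0^c)+4C_0\Psi(T)\Gamma/T.$$
Therefore $\mathcal R(T)\le3\sqrt{\kappa T}+9\kappa M+4C_0\Psi(T)$. Together with $\mathcal R(T)\le T$, this proves the first assertion.

In the remaining steps the instance is fixed and $T$ is sufficiently large. Implicit constants may depend on the instance.

**Step 3: When an elimination succeeds.** Consider any model $(p',r',c')$ with means in $[0,1]\times[1,\kappa]$, and put $v'_s(\theta)=\max_a(r'_{s,a}-\theta c'_{s,a})$. Its optimal ratio $\theta'$ is the zero of $\sum_sp'_sv'_s(\theta)$, a function whose slopes lie in $[-\kappa,-1]$. By (2),
$$|\theta'-\theta^*|\le\max_s|v'_s(\theta^*)-v_s|+\kappa\|p'-p\|_1.\tag{11}$$

Suppose $G_0$ holds. Suppose also that, at an elimination, every optimal pair has $\Omega(L^2)$ samples and every surviving suboptimal pair satisfies
$$r-\theta^*c\le v_s-\tfrac12L^{-1/8}\qquad\text{for all }(r,c)\in\mathcal C_{s,a}.\tag{12}$$
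We claim that all suboptimal pairs are removed.

In any plausible model, the arrival probabilities and the means of the optimal pairs are within $O(L^{-1/2})$ of the truth. With (12), this gives $v'_s(\theta^*)=v_s+O(L^{-1/2})$. By (11), $\theta'=\theta^*+O(L^{-1/2})$.

At price $\theta'$, a truly optimal pair of type $s$ has value at least $v_s-O(L^{-1/2})$. A suboptimal pair of that type has value at most $v_s-\frac12L^{-1/8}+O(L^{-1/2})$, which is smaller. So it has a positive gap in every plausible model, as claimed.

**Step 4: Recovery succeeds on $G_0$.** On $G_0$, type $s$ arrives $p_sL^2+O(L^{3/2})$ times in each of the test and recovery stages.

Suppose a decision stays eligible throughout a stage and ends with $k$ samples. By the least-sampled rule, no decision of its type was used more than $k+1$ times in that stage. Hence $k=\Omega(L^2)$.

In the recovery stage this applies to all survivors. Their confidence sets then contain the true means and have diameter $O(L^{-1/2})$, so (12) holds for the suboptimal ones. By Step 3, on $G_0$ no suboptimal pair is used after task $\tau$.

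**Step 5: The number of samples needed for a test.** Second moments are uniformly bounded over $\mathcal P$. Hence $\mathcal P$ is weakly compact, and the mean is continuous on it.

The Donsker–Varadhan formula [19, Lemma 1.4.3] states that
$$\mathrm{KL}(\mu\|\nu)=\sup_f\Big\{\int f\,d\mu-\log\int e^fd\nu\Big\},$$
where $f$ ranges over the bounded continuous functions. Multiplying by cutoff functions and using dominated convergence, we may restrict to compactly supported $f$. By uniform approximation, we may then restrict to the $f_j$.

Fix a suboptimal pair $(s,a)$, and put
$$g_j(\nu)=\int f_j\,d\nu_{s,a}-\log\int e^{f_j}d\nu.$$
Each $g_j$ is continuous, so $\mathrm{KL}(\nu_{s,a}\|\cdot)=\sup_jg_j$ is lower semicontinuous. The set defining $I_{s,a}$ is compact and excludes $\nu_{s,a}$. Thus $I_{s,a}>0$.

Choose any finite $I',\delta>0$ with $I'+\delta<I_{s,a}$. The sets
$$\Big\{\nu\in\mathcal P:\ r_\nu-\theta^*c_\nu\ge v_s-1/J,\ \ \max_{j\le J}g_j(\nu)\le I'+\delta\Big\},\qquad J=1,2,\dots,$$
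are compact and decreasing, and their intersection is empty. So one of them is empty. Fix its index $J$, and put
$$k^*=\lceil(L+\log L)/I'\rceil.$$
Make these choices separately for every suboptimal pair.

Let $G_1$ be the event that both of the following hold:

- After the pilot, all frequencies and all empirical means are within $L^{-1/6}$ of the truth.
- For every suboptimal pair and each $j\le J$, the average of $f_j$ over the first $k^*$ entries of its list is within $\delta$ of its expectation.

When the pilot frequencies are this accurate, every pair has between $\Omega(\sqrt L)$ and $\lceil\sqrt L\rceil$ samples. Sub-Gaussian tails and a union bound over these sample sizes show that the first condition fails with probability $e^{-\Omega(L^{1/6})}$. The second involves finitely many bounded functions, so it fails with probability $e^{-\Omega(L)}$. Hence $L^2\,\mathbb P(G_1^c)\to0$.

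**Step 6: The test succeeds on $G_0\cap G_1$.** By (11), $\tilde\theta-\theta^*$ and $\tilde v_s-v_s$ are $O(L^{-1/6})=o(L^{-1/8})$. Every optimal pair is therefore open throughout the test stage. Only open pairs are used, so a pair that closes stays closed.

Suppose a suboptimal pair has exactly $k^*$ samples. Take any $\nu\in\mathcal P$ with $r_\nu-\theta^*c_\nu\ge v_s-1/J$. By the choice of $J$, some $j\le J\le L$ has $g_j(\nu)>I'+\delta$. The left side of (7) then exceeds $k^*I'\ge L+\log L$, so $\nu$ is excluded. Every point of $\mathcal C_{s,a}$ thus has $r-\theta^*c<v_s-1/J$, and the pair is closed.

The pilot gives the pair fewer than $k^*$ samples, so its count never exceeds $k^*$ in the test stage. It is closed at the end of that stage. Otherwise it would have been open throughout, and would have $\Omega(L^2)>k^*$ samples by Step 4.

Being closed, together with the accuracy of the pilot, implies (12). The optimal pairs have $\Omega(L^2)$ samples by Step 4. By Step 3, the first elimination removes every suboptimal pair.

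**Step 7: Conclusion.** Steps 4 and 6 give, for each suboptimal pair,
$$\mathbb EN_{s,a}(T)\le k^*+3L^2\,\mathbb P(G_1^c)+T\,\mathbb P(G_0^c)=(1+o(1))\frac{\log T}{I'}.$$
In particular, every limit point of $T^{-1}\sum_t\bar\pi_t$ is an optimal policy, so $\liminf\Gamma/T\ge c^*_-$. Substitute into (8) and let each $I'$ increase to $I_{s,a}$. ∎

## D Proof of Theorem 4

We adapt the change-of-measure argument of [12, 13]. By (8) and $\Gamma\le\kappa T$, every suboptimal pair of every instance is used $o(T^\alpha)$ times in expectation, for each $\alpha>0$. As in Step 7, it follows that $\limsup\Gamma/T\le c^*_+$.

Fix a suboptimal pair $(s,a)$ with $I^+_{s,a}<\infty$. Choose $\nu\in\mathcal P$ with $r_\nu-\theta^*c_\nu>v_s$ and $\mathrm{KL}(\nu_{s,a}\|\nu)<\infty$. Replace $\nu_{s,a}$ by $\nu$, and write $\mathbb P'$ for probabilities in the new instance.

By (2) and $p_s>0$, some policy in the new instance has ratio strictly above $\theta^*$. Policies that avoid $(s,a)$ are unaffected by the replacement, so their ratio is at most $\theta^*$. Hence every decision $b\ne a$ of type $s$ is suboptimal in the new instance. Otherwise some deterministic optimal policy would use $b$ and avoid $(s,a)$.

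Let $E=\{N_{s,a}(T)\le p_sT/4\}$. Markov's inequality gives $\mathbb P(E)\to1$. On $E$, either type $s$ arrives fewer than $p_sT/2$ times, or its other decisions are used at least $p_sT/4$ times. Chernoff's and Markov's inequalities therefore give $\mathbb P'(E)=o(T^{\alpha-1})$.

The chain rule and the data-processing inequality now yield
$$\mathbb E[N_{s,a}(T)]\,\mathrm{KL}(\nu_{s,a}\|\nu)\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\ge(1-\alpha-o(1))\log T.$$
Let $\alpha\downarrow0$ and take the infimum over $\nu$. This gives
$$\liminf_{T\to\infty}\frac{\mathbb E[N_{s,a}(T)]}{\log T}\ge\frac1{I^+_{s,a}}.$$
Substituting into (8) completes the proof. ∎
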